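# Optimal Adaptive Time Steps for Neural Differential Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network whose hidden state follows an ordinary differential equation (RNN-ODE) is cheaper to train when the input is first reduced to a few time stamps, chosen from the data alone. Existing guarantees for such grids deteriorate with the steepness of the input. We determine the best accuracy that $n$ steps can guarantee. We give a causal randomized rule under which the forward Euler scheme has expected error $O(1/n)$ on **every bounded measurable input**, simultaneously for all sufficiently smooth models of any width. For models of smoothness $s$ and data of dimension $D$, the optimal error is $n^{-\min\{1,s/(D+1)\}}$, with or without look-ahead. For rules that see only the steepness of the input it is $n^{-\min\{1/2,s/(D+1)\}}$, which a grid that ignores the data already attains. Each rate is sharp up to constants, apart from logarithms at one value of $s$. For tanh networks with moderate input weights, we also determine the dependence on $D$ up to a factor $\sqrt{\log n}$. The rule is a self-correcting point process whose state has the same law at all times, whatever the input.

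## 1 Introduction

We study the choice of time steps for the model $h'(t)=f(h(t),x(t))$ when the observed series $x$ has spikes, jumps or noise. Tan, Xie and Cheng [20] proposed to select the steps once, before training, by refining the grid where $x$ is steep. Such a grid has to serve every vector field $f$ that training may visit. Their discretization bound [20, Theorem 4.9] contains the product of each step length with the local Lipschitz constant of $x$. The number of steps it requires therefore grows with the total variation of $x$, and it does not apply to discontinuous data. They ask for a theory that extends to discontinuous series, and for more flexible selection schemes.

We answer both questions in the worst case over bounded inputs. For smooth models, an arbitrary series needs no more steps than a constant one, up to a constant factor. The optimal grid does not concentrate at spikes. It adjusts how long each retained observation is held, so that the errors of different steps cancel. Our contributions are the following.

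- We construct a causal sampling rule that keeps the integrated sample-and-hold error of any bounded vector signal at order $1/n$ (Theorem 4.1).
- We show that the resulting grid approximates the hidden trajectories and training losses of all models in a smoothness class (Theorem 4.3, Corollary 4.4). For tanh networks with moderate input weights the error is $O(\sqrt{D\log n}/n)$, independently of the width (Theorem 4.7).
- We prove matching lower bounds (Theorem 4.5), which give the table below. For $D\ge3$, a causal rule must also be randomized to improve on $n^{-1/2}$.

| Selection rule | Optimal worst-case error |
|---|---|
| Steepness-based, deterministic | $\asymp 1$ |
| Steepness-based or data-independent, randomized | $\asymp n^{-\min\{1/2,\,s/(D+1)\}}$ for $s\ne (D+1)/2$ |
| Causal and randomized, or unrestricted | $\asymp n^{-\min\{1,\,s/(D+1)\}}$ for $s\ne D+1$ |

### 1.1 Related Works

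**Time adaptivity.** Learned time modulators [17] and adaptive solvers [7] choose steps for a particular model. Yu, Lyu and Erichson [21] analyze subsampling for state-space models and obtain first order, with a constant proportional to the Lipschitz constant of the input. Signature methods [8, 15] compress a series independently of the model, but replace the observations by iterated integrals. We keep the observations and the Euler update of [20].

**Randomized Euler schemes.** When the time dependence is merely measurable, random evaluation times give order $1/2$ [12]. This is optimal if the sampled values are the only information available [3, 16]. Our rule reads the whole input once and economizes on evaluations of the network, which is why it can pass this barrier. Euler schemes with exponentially distributed steps are studied in [5]. Our lower bounds by hidden signs and bump functions follow Bakhvalov's method [3].

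**Online discrepancy.** Online balancing [1, 2, 13] and thinning [6, 19] control signed or subsampled sums of vectors that do not depend on the algorithm's decisions. In our problem the weight of an observation is the gap until the next stamp. The effect of a new stamp thus depends on the previous one, and those theorems do not apply directly. The idea of bounding an accumulated error through a state with an invariant law is from Liu, Sah and Sawhney [14]; see also [19]. Event rates built from the directional derivative of a potential are familiar from piecewise deterministic Monte Carlo [4]. The new ingredient is an invariance that holds when the only available move is to replace the held observation by the current one.

**From features to models.** Passing from integrated errors to trajectories by Grönwall's inequality is standard in mixed-integer control [18]. Our tensor features follow Karnin and Liberty [11], and our weighting of scales parallels [10].

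## 2 Problem Setup

### 2.1 Inputs and Models

An *input* is any Borel function $x:[0,1]\to\mathcal X:=[-1,1]^D$. A *model* consists of a hidden dimension $d_h$, a norm $\|\cdot\|$ on $\mathbb R^{d_h}$, an initial state $h_0$ and a function $f:\mathbb R^{d_h}\times\mathbb R^D\to\mathbb R^{d_h}$. Its hidden state solves
$$h(t)=h_0+\int_0^t f(h(u),x(u))\,du .$$
We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms.

Let $\|F\|_{C^0}$ be the supremum norm. For $a=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$, let $\|F\|_{C^a}$ be the maximum of the supremum norms of the partial derivatives of order at most $k$ and the $\alpha$-Hölder seminorms of those of order $k$.

**Definition 2.1.** Fix $s\ge1$ and $B\ge1$. The class $\mathcal F_s$ consists of all models, of all hidden dimensions, such that for all $h,\tilde h$,
$$\|f(h,\cdot)\|_{C^s}\le B,\qquad \|f(h,\cdot)-f(\tilde h,\cdot)\|_{C^{s-1}}\le B\|h-\tilde h\|.$$
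For $R>0$, the class $\mathcal T_R$ consists of all models $f(h,x)=\tanh(Wh+Ux+b)$ with the norm $\|h\|=|h|_2/\sqrt{d_h}$, where $W$ has spectral norm at most $B$ and every row of $U$ has Euclidean norm at most $R$.

The case $s=1$ corresponds to the Lipschitz assumption of [20], and $\mathcal T_R$ is the architecture used there. All derivatives of $\tanh$ are bounded on $\mathbb R$. Hence $\mathcal T_R\subset\mathcal F_s$ for every $s$, after enlarging $B$ by a factor independent of $d_h$.

### 2.2 Selection Rules and Their Error

A grid $0=t_0<\dots<t_N=1$ has *stamps* $t_0,\dots,t_{N-1}$ and steps $\Delta_i=t_{i+1}-t_i$. Let $\tau_t$ be the last stamp in $[0,t]$. The forward Euler trajectory is given by $\hat h(0)=h_0$ and
$$\hat h(t)=\hat h(t_i)+(t-t_i)f(\hat h(t_i),x(t_i)),\qquad t_i\le t\le t_{i+1}.$$

A *rule with budget $n$* maps an input and a random seed to a grid, with $\mathbb EN\le n$ for every input. We assume $n\ge2$. The input is fixed before the seed is drawn, and the rule does not know the model. For a class $\mathcal F$, define
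$$e(t)=\sup_{\mathcal F}\|h(t)-\hat h(t)\|,\qquad \mathcal E(\mathcal F)=\sup_x\sup_{0\le t\le1}\mathbb E\,e(t).$$
The supremum over models is inside the expectation, so it covers models trained on the selected grid. It is measurable because, for fixed $N$, it is lower semicontinuous in $(t_i,x(t_i))_{i<N}$.

A rule is *causal* if, for each seed, its stamps in $[0,t]$ depend only on $x|_{[0,t]}$. It is *steepness-based* if its grid has the same law for any two Lipschitz inputs with $|x'|_2=|\tilde x'|_2$ almost everywhere. Data-independent grids are steepness-based. On piecewise linear records, so is the dyadic algorithm of [20] with its maximum-variation monitor. Indeed, a coarse slope never exceeds the largest fine slope, so that algorithm merges a block exactly when all its fine slopes are below the threshold.

## 3 Method

### 3.1 Self-Correcting Time Steps

The rule uses a rate $\lambda>0$, a bounded Borel feature map $\Phi:\mathcal X\to\mathbb R^d$, and a probability density $p=e^{-V}$ on $\mathbb R^d$ with $V\in C^1$ and $\int|\nabla V|_2\,p<\infty$. Put $\phi_t=\Phi(x(t))$. The rule maintains a moving average $m_t$ and a state $Z_t$:
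$$m_t=\phi_0+\lambda\int_0^t(\phi_u-m_u)\,du,\qquad Z_t=Z_0+\lambda\int_0^t(m_u-\phi_{\tau_u})\,du. \tag{1}$$

**Algorithm 1.**

1. Place a stamp at $0$. Draw $Z_0\sim p$ and an independent Poisson process of rate $2\lambda$.
2. At each Poisson time $t<1$, compute $\xi=\langle m_t-\phi_{\tau_{t-}},\nabla V(Z_t)\rangle$ and clip it to $[-1,1]$.
3. Place a stamp at that time with probability $(1+\xi)/2$.

An observation is dropped sooner if holding it increases $V(Z_t)$, and later if holding it decreases $V(Z_t)$. The rule is causal. The decision at time $t$ does not even use the value $x(t)$, since (1) involves only integrals over the past. We take $\lambda=(n-1)/2$, so the budget is $n$ and $\lambda\ge n/4$.

### 3.2 Choice of Features

**Choice I, for $\mathcal F_s$.** Take a continuous, compactly supported, orthonormal tensor wavelet basis of $L^2(\mathbb R^D)$ whose wavelets annihilate polynomials of degree at most $s$. Write its elements at level $j\ge0$ without the factor $2^{jD/2}$, and include the translates of the scaling function in level $0$. Let $\Psi_j=(\psi_{jk})_{k\in I_j}$ list those whose support meets $\mathcal X$. By compact support,
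$$|I_j|\le C2^{jD},\qquad \sup_x|\Psi_j(x)|_1\le C_0 .$$
Set $J=\lfloor \log_2 n/\max\{s,D+1\}\rfloor$, and choose weights $w_j\propto2^{j(D+1-s)/2}$ with $\sum_{j\le J}w_j=1$. Use
$$\Phi=\Big(\frac{w_j}{2C_0}\Psi_j\Big)_{0\le j\le J},\qquad p(z)=\prod_{i=1}^d\frac1{\pi\cosh z_i}.$$
Then $|\Phi|_1\le\frac12$ and $\nabla V(z)=(\tanh z_i)_i$, so clipping never occurs.

**Choice II, for $\mathcal T_R$ with $R<\pi/2$.** Here $\mathcal X$ is replaced by the Euclidean unit ball. Let $R_1=(R+\pi/2)/2$ and $q=\sqrt{R/R_1}$, and let $K$ be the least integer with $q^{2K}\le1/n$. Use
$$\Phi(x)=\tfrac12\sqrt{1-q^2}\,\big(q^kx^{\otimes k}\big)_{1\le k\le K},\qquad p=\mathcal N(0,\sigma^2I),\quad\sigma^2=4\log n .$$
Then $|\Phi|_2\le\frac12$.

### 3.3 Computational Complexity

View a record of length $N_0$ as a piecewise constant input. The retained values are then recorded observations, and the step lengths are real numbers. Between record times and Poisson times, (1) has a closed-form solution. Preprocessing therefore takes $N_0$ feature evaluations and $O((N_0+n)d)$ expected operations.

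For Choice I, $d=O(n^{D/\max\{s,D+1\}})$, and for tanh networks $s$ may be taken as large as desired. For Choice II, only the projection of $Z_t$ onto the span of the $N_0$ feature vectors matters. Their Gram matrix is explicit, so the cost is polynomial in $N_0$, $n$ and $D$.

Preprocessing is done once. Each training pass of a tanh network then has expected cost $O(nd_h(d_h+D))$, whatever the value of $N_0$.

## 4 Theory

Section 4.1 analyzes the sampling rule. Sections 4.2 and 4.3 give the upper and lower bounds, and Section 4.4 treats high-dimensional data. The proofs are in Appendix A. The positive constants $c,C$ depend only on $s,D,B$, except in Section 4.4.

### 4.1 Invariance of the Sampling Rule

Define the integrated sample-and-hold error $S(t)$ and a probability measure $\mu_t$ on $[0,t]$ by
$$S(t)=\int_0^t(\phi_u-\phi_{\tau_u})\,du,\qquad \mu_t(da)=e^{-\lambda t}\delta_0(da)+\lambda e^{-\lambda(t-a)}\,da .$$
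For a Poisson grid of rate $\lambda$, the law of $\tau_t$ is $\mu_t$.

**Theorem 4.1.** *Let $\mathcal K$ be the closed convex hull of $\Phi(\mathcal X)$, and let*
$$\eta=\sup_{v\in\mathcal K-\mathcal K}\int\big(|\langle v,\nabla V(z)\rangle|-1\big)_+\,p(z)\,dz .$$
*For every input and every $t$, Algorithm 1 satisfies*
$$\lambda S(t)=Z_t-Z_0+m_t-m_0 \tag{2}$$
*and*
$$d_{\rm TV}\big(\mathrm{Law}(Z_t,\tau_t),\;p\otimes\mu_t\big)\le\lambda t\eta. \tag{3}$$
*In particular, under Choice I, $Z_t$ has density $p$ at all times and is independent of $\tau_t\sim\mu_t$.*

**Remark 4.2** (Source of the gain). Under Choice I, the last stamp before any given time is distributed exactly as in a Poisson grid, even if that time lies in a spike. The data affect only the dependence between stamps. This dependence reduces $S(t)$ from the Monte Carlo order $\lambda^{-1/2}$ to order $\lambda^{-1}$.

### 4.2 Approximation on the Selected Grid

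Put $\rho_n=n^{-\min\{1,s/(D+1)\}}$ if $s\ne D+1$, and $\rho_n=n^{-1}\log^2n$ if $s=D+1$.

**Theorem 4.3.** *Algorithm 1 with Choice I satisfies*
$$\mathcal E(\mathcal F_s)\le C\rho_n .$$
*Moreover, for every input and $0<\delta<1$, with probability at least $1-\delta$,*
$$\max_{0\le t\le1}\ \sup_{\mathcal F_s}\|h(t)-\hat h(t)\|\le C\rho_n\log(n/\delta).$$

Taking $s=D+2$ gives $\mathcal E(\mathcal T_R)=O(1/n)$ for every fixed $R$ and $D$.

For a readout $g:\mathbb R^{d_h}\to[-1,1]^D$, define the full and subsampled losses
$$\mathcal L=\int_0^1|g(h(t))-x(t)|_2^2\,dt,\qquad \hat{\mathcal L}=\sum_{i<N}|g(\hat h(t_i))-x(t_i)|_2^2\,\Delta_i .$$
The second is the objective of [20] with one change: each term is weighted by the following gap rather than the preceding one.

**Corollary 4.4.** *For the same rule and every input, $\mathbb E\sup|\mathcal L-\hat{\mathcal L}|\le C\rho_n$, where the supremum is over $\mathcal F_s$ and all $B$-Lipschitz readouts. Hence a minimizer of $\hat{\mathcal L}$ over any subfamily has expected excess loss $\mathcal L-\inf\mathcal L$ at most $2C\rho_n$ within that subfamily.*

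### 4.3 Optimality and the Benefit of Adaptivity

**Theorem 4.5.** *Consider rules with budget $n$.*

1. *Every rule has $\mathcal E(\mathcal F_s)\ge c\,n^{-\min\{1,s/(D+1)\}}$.*
2. *Every steepness-based rule has $\mathcal E(\mathcal F_s)\ge c\,n^{-\min\{1/2,s/(D+1)\}}$. The Poisson grid attains this order, with an extra factor $\log n$ if $s=(D+1)/2$.*
3. *Every deterministic steepness-based rule has $\mathcal E(\mathcal F_s)\ge c$.*
4. *If $D\ge3$, every deterministic causal rule has $\mathcal E(\mathcal F_s)\ge c\,n^{-1/2}$.*

*All four lower bounds hold at the final time $t=1$.*

**Remark 4.6** (Interpretation). Looking at the data improves the worst-case exponent exactly when $s>(D+1)/2$. For $s>D+1$ it reduces the number of steps needed for accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. The hard inputs in parts 1–3 are piecewise linear, so they satisfy the input assumption of [20]. The obstruction specific to steepness is a train of spikes with varying signs, read by a single tanh neuron.

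### 4.4 High-Dimensional Inputs

**Theorem 4.7.** *Let inputs take values in the Euclidean unit ball of $\mathbb R^D$, and let $0<R<\pi/2$. Algorithm 1 with Choice II satisfies*
$$\mathcal E(\mathcal T_R)\le C\,\frac{\sqrt{D\log n}}{n}.$$
*If $4\le D\le n$, every rule with budget $n$ has $\mathcal E(\mathcal T_R)\ge c\sqrt D/n$. Here $c,C$ depend only on $B$ and $R$.*

## 5 Discussion

A grid chosen causally and without reference to the model can be as accurate, in the worst case, as any grid chosen with the whole series in view. Our lower bounds are also worst-case statements. They are compatible with the gains that steepness-based grids show on particular data sets [20]. We have not evaluated Algorithm 1 numerically.

We do not know whether the logarithmic factors are necessary at the critical smoothness values, in the maximum over time, or in Theorem 4.7. The theory allows arbitrary jumps, but not spikes of unbounded height, such as the Dirac masses of an unbinned point process. It also excludes inputs that react to the sampling decisions, as happens in closed-loop forecasting.

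## Appendix A: Proofs

### A.1 Proofs in Section 4.1

**Proof of Theorem 4.1.** Adding the two equations in (1) gives (2). To prove (3), rescale time so that $\lambda=1$. Solving the first equation in (1) gives
$$m_t=\int\phi_a\,\mu_t(da). \tag{A1}$$

*Step 1: a pure jump process.* For $a\le t$, put $A(a,t)=\int_a^t(m_u-\phi_a)\,du$, and let $Y_t=Z_{\tau_t}$. Then $Z_t=Y_t+A(\tau_t,t)$, and the pair $(Y_t,\tau_t)$ is constant between stamps. Define
$$\tilde r_t(y,a)=1+\langle m_t-\phi_a,\nabla V(y+A(a,t))\rangle,$$
and let $r_t$ be $\tilde r_t$ clipped to $[0,2]$. The pair jumps from $(y,a)$ to $(y+A(a,t),t)$ at rate $r_t(y,a)$.

For a bounded Borel function $F$, write $F_t^+(y,a)=F(y+A(a,t),t)$. By the compensation formula for the Poisson process, the law $P_t$ of the pair satisfies
$$P_t(F)=P_0(F)+\int_0^tP_u\big(r_u(F_u^+-F)\big)\,du. \tag{A2}$$

*Step 2: the product law solves the unclipped equation.* Let $\nu$ be the sum of $\delta_0$ and Lebesgue measure. On $\{a\le t\}$, define
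$$Q_t(dy,da)=q_t(y,a)\,dy\,\nu(da),\qquad q_t(y,a)=e^{-(t-a)}p(y+A(a,t)).$$
The map $(y,a)\mapsto(y+A(a,t),a)$ sends $Q_t$ to $p\otimes\mu_t$ and sends $P_t$ to the law of $(Z_t,\tau_t)$. Also $Q_0=P_0$.

The function $t\mapsto q_t(y,a)$ is absolutely continuous, with $q_a(y,a)=p(y)$ and $\partial_tq_t=-\tilde r_tq_t$. Therefore
$$Q_t(F)=Q_0(F)+\int_0^t\!\!\int F(z,u)p(z)\,dz\,du-\int_0^tQ_u(\tilde r_uF)\,du .$$
Fubini's theorem applies because $\Phi$ is bounded and $\int|\nabla V|_2\,p<\infty$. Substituting $z=y+A(a,u)$ and using (A1), we get
$$Q_u(\tilde r_uF_u^+)=\int F(z,u)p(z)\int\big(1+\langle m_u-\phi_a,\nabla V(z)\rangle\big)\mu_u(da)\,dz=\int F(z,u)p(z)\,dz .$$
Combining the last two displays,
$$Q_t(F)=Q_0(F)+\int_0^tQ_u\big(\tilde r_u(F_u^+-F)\big)\,du. \tag{A3}$$

*Step 3: comparison.* Let $\gamma(t)=\sup_{|F|\le1}|(P_t-Q_t)(F)|$, which is continuous by (A2) and (A3). Subtracting these equations and using the integrating factor $e^{2t}$ gives
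$$e^{2t}(P_t-Q_t)(F)=\int_0^te^{2u}\Big[(P_u-Q_u)\big(r_uF_u^++(2-r_u)F\big)+Q_u\big((r_u-\tilde r_u)(F_u^+-F)\big)\Big]du .$$
If $|F|\le1$, then $|r_uF_u^++(2-r_u)F|\le2$, since $0\le r_u\le2$. Moreover $Q_u(|r_u-\tilde r_u|)\le\eta$, since $m_u-\phi_a\in\mathcal K-\mathcal K$. Thus
$$e^{2t}\gamma(t)\le\int_0^te^{2u}\big(2\gamma(u)+2\eta\big)\,du .$$
Grönwall's inequality yields $\gamma(t)\le2\eta t$. The total variation distance equals $\gamma(t)/2$, which proves (3). Under Choice I, $|v|_1\le1$ on $\mathcal K-\mathcal K$ and $|\partial_iV|\le1$, so $\eta=0$. ∎

### A.2 Proofs in Section 4.2

**Lemma A.1.** *Suppose every $f$ in a class $\mathcal F$ is bounded by $B$ and is $B$-Lipschitz in $h$. For any grid, put*
$$\Gamma(t)=\sup_{\mathcal F}\Big\|\int_0^t\big[f(h(u),x(u))-f(h(u),x(\tau_u))\big]du\Big\|,\qquad G(t)=\Gamma(t)+B^2\int_0^t(u-\tau_u)\,du .$$
*Then $\max_te(t)\le \exp(B)\max_tG(t)$ and $\sup_t\mathbb Ee(t)\le \exp(B)\sup_t\mathbb EG(t)$.*

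*Proof.* The difference $h(t)-\hat h(t)$ equals the integral in the definition of $\Gamma(t)$ plus
$$\int_0^t\big[f(h(u),x(\tau_u))-f(\hat h(\tau_u),x(\tau_u))\big]du .$$
Since $\|h(u)-\hat h(\tau_u)\|\le e(u)+B(u-\tau_u)$, we obtain $e(t)\le G(t)+B\int_0^te(u)\,du$. Apply Grönwall's inequality to this bound and to its expectation. ∎

We next express $\Gamma$ in wavelet coordinates. For $F\in C^s$, let $c_{jk}(F)=2^{jD}\int F\psi_{jk}$. We use the standard facts [9, Chapter 4] that $F=\sum_{j,k}c_{jk}(F)\psi_{jk}$ uniformly on $\mathcal X$, and that
$$\|c_{jk}(F)\|\le C2^{-ja}\|F\|_{C^a},\qquad a\in\{s-1,s\}.$$
The inequality follows from Taylor's formula and the vanishing moments, so its constant does not depend on the normed space in which $F$ takes values.

For a model in $\mathcal F_s$, the path $h$ is $B$-Lipschitz. Hence $c_{jk}(u):=c_{jk}(f(h(u),\cdot))$ has norm at most $C2^{-js}$ and Lipschitz constant at most $C2^{j(1-s)}$. Put
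$$S_j(t)=(S_{jk}(t))_{k\in I_j}=\int_0^t\big[\Psi_j(x(u))-\Psi_j(x(\tau_u))\big]du .$$
The integral in $\Gamma(t)$ equals $\sum_{j,k}\int_0^tc_{jk}\,dS_{jk}$. The levels $j>J$ contribute at most $C2^{-Js}$. For the other levels, integration by parts gives, on any interval $[a,b]$ and uniformly over $\mathcal F_s$,
$$\Big\|\sum_k\int_a^bc_{jk}\,dS_{jk}\Big\|\le C2^{-js}\Big(|S_j(b)-S_j(a)|_1+2^j\int_a^b|S_j(u)-S_j(a)|_1\,du\Big). \tag{A4}$$

**Proof of Theorem 4.3.** Write $z^j$ for the block of $z\in\mathbb R^d$ at level $j$. By (2),
$$|S_j(t)|_1\le\frac{2C_0}{\lambda w_j}\big(|Z_t^j|_1+|Z_0^j|_1+1\big).$$
Define
$$H(z)=\sum_{j\le J}\frac{2^{j(1-s)}}{w_j}|z^j|_1,\qquad M=\sum_{j\le J}\frac{2^{j(1-s)}}{w_j}|I_j|\le C\Big(\sum_{j\le J}2^{j(D+1-s)/2}\Big)^2 .$$
Applying (A4) on $[0,t]$ gives
$$\Gamma(t)\le\frac C\lambda\Big(M+H(Z_0)+H(Z_t)+\int_0^tH(Z_u)\,du\Big)+C2^{-Js}. \tag{A5}$$
By the choice of $J$,
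$$M\le\begin{cases}C,&s>D+1,\\ C\log^2n,&s=D+1,\\ Cn^{1-s/(D+1)},&s<D+1.\end{cases}$$
In all three cases $M/\lambda+2^{-Js}\le C\rho_n$. Theorem 4.1 gives $\mathbb EH(Z_u)\le CM$ and $\mathbb E(u-\tau_u)\le1/\lambda$ for every $u$. The first claim now follows from (A5) and Lemma A.1.

For the second claim, note that $H(z)/M$ is a convex combination of the numbers $|z_i|$. By Jensen's inequality and Theorem 4.1,
$$\mathbb E\exp\Big(\frac{H(Z_u)}{2M}\Big)\le\int_{\mathbb R}\frac{e^{|\zeta|/2}}{\pi\cosh \zeta}\,d\zeta<\infty,\qquad \mathbb P\big(\lambda(u-\tau_u)>a\big)\le e^{-a}.$$
Take a union bound over $u\in\{0,1/n,\dots,1\}$. With probability at least $1-\delta$, both $H(Z_u)/M$ and $\lambda(u-\tau_u)$ are at most $C\log(n/\delta)$ at all these times. Each of the two quantities increases at speed at most $\lambda\le n$, so the bounds extend to all $u$ after enlarging $C$. Apply (A5) and Lemma A.1 again. ∎

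**Proof of Corollary 4.4.** Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $\mathcal X$. Add a hidden coordinate $\ell$ with $\ell(0)=0$ and
$$\ell'=\chi(x)\,|g(h)-x|_2^2,$$
and use the norm $\max\{\|h\|,|\ell|\}$. The right side is a finite sum of fixed smooth, compactly supported functions of $x$, multiplied by bounded Lipschitz functions of $h$. The enlarged model therefore belongs to $\mathcal F_s$ with a larger constant $B$.

For this model $\ell(1)=\mathcal L$ and $\hat\ell(1)=\hat{\mathcal L}$. Choice I does not depend on $B$, so Theorem 4.3 applies. Finally, the excess loss of a minimizer of $\hat{\mathcal L}$ is at most $2\sup|\mathcal L-\hat{\mathcal L}|$. ∎

### A.3 Proofs in Section 4.3

The models constructed below start at $h_0=0$. By Markov's inequality, every rule has $N\le2n$ with probability at least $1/2$.

**Proof of Theorem 4.5(1).** Use $d_h=2$ with the maximum norm. For $f=(1,\min\{1,\max\{0,h_1\}\})$, we have $h_2(1)=\frac12$ and
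$$\hat h_2(1)=\sum_it_i\Delta_i=\tfrac12-\tfrac12\sum_i\Delta_i^2 .$$
Thus $\mathbb Ee(1)\ge\mathbb E\frac1{2N}\ge\frac1{2n}$.

For the other exponent, put $K=\lceil(4n)^{1/(D+1)}\rceil$. Divide the time–input cube $[0,1]^{1+D}$ into $K^{D+1}$ equal cubes $Q$ with centers $z_Q$. Fix a piecewise linear input that, during the middle half of each of the $K$ time intervals, rests at each of the $K^D$ spatial centers for a time $K^{-D-1}/4$.

Call $Q$ empty if its interior contains none of the points $(t_i,x(t_i))$, $i<N$. If $N\le2n$, at least half of the cubes are empty. Let $\beta\ge0$ be smooth, supported in $(-\frac12,\frac12)^{D+1}$, and equal to $1$ on $[-\frac14,\frac14]^{D+1}$. Set
$$F(z)=c_1K^{-s}\sum_{Q\text{ empty}}\beta(K(z-z_Q)),\qquad f(h,x)=(1,F(h_1,x)).$$
The supports are disjoint, so the derivatives of $F$ of order $j$ are $O(c_1K^{j-s})$. By interpolation, $\|F(u,\cdot)\|_{C^s}$ and $\|\partial_uF(u,\cdot)\|_{C^{s-1}}$ are $O(c_1)$. Hence the model lies in $\mathcal F_s$ for a small constant $c_1$.

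Since $\hat h_1(t_i)=t_i$, we have $\hat h_2(1)=0$. On the other hand, each empty cube contributes at least $c_1K^{-s}K^{-D-1}/4$ to $h_2(1)$. Therefore $\mathbb Ee(1)\ge c_1K^{-s}/16$. ∎

**Proof of the lower bounds in Theorem 4.5(2) and (3).** Divide $[0,1]$ into $4n$ equal cells. Let $\Lambda_k$ be the symmetric tent of height $1$ supported on cell $k$. For signs $\epsilon_k$, let the input have first coordinate $\sum_k\epsilon_k\Lambda_k$ and all other coordinates zero. All these inputs have speed $8n$, so the law of the grid does not depend on the signs.

Take $f=c_1\tanh x_1$, which lies in $\mathcal F_s$ for a small constant $c_1$. Then
$$h(1)=\frac\kappa{4n}\sum_k\epsilon_k,\qquad \kappa=c_1\int_0^1\tanh y\,dy .$$
Given the grid, $\hat h(1)$ does not depend on the signs of cells with no stamp in their interior.

Choose the signs independently and uniformly. If $N\le2n$, there are at least $2n$ such cells. Condition on the grid and on the signs of the other cells. By symmetry and Khintchine's inequality, the conditional mean of $|h(1)-\hat h(1)|$ is at least $c\sqrt n/n$. Some fixed choice of signs therefore has $\mathbb Ee(1)\ge cn^{-1/2}$. Together with part 1, this proves the lower bound in part 2.

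A deterministic rule leaves a fixed set of at least $3n$ cells without interior stamps. Changing all their signs from $-1$ to $+1$ changes $h(1)$ by at least $3\kappa/2$ and leaves $\hat h(1)$ unchanged. This proves part 3. ∎

**Proof of the upper bound in Theorem 4.5(2).** Place stamps at $0$ and at the points of a Poisson process $\Pi$ of rate $\lambda$. Put $v_u=\Psi_j(x(\tau_u))$. Summing the jumps of $v$ gives
$$\lambda\big(S_j(b)-S_j(a)\big)=v_b-v_a-\int_{(a,b]}\big(\Psi_j(x(u))-v_{u-}\big)(d\Pi_u-\lambda\,du).$$
The last integral has mean squared Euclidean norm at most $4C_0^2\lambda(b-a)$. For $b-a\le2^{-j}$, the Cauchy–Schwarz inequality yields
$$\mathbb E|S_j(b)-S_j(a)|_1\le C\lambda^{-1}+C2^{jD/2}\sqrt{2^{-j}/\lambda}\le C2^{j(D-1)/2}n^{-1/2}.$$
At level $j$, split $[0,t]$ into $2^j$ equal intervals and apply (A4) to each. This gives
$$\mathbb E\Gamma(t)\le Cn^{-1/2}\sum_{j\le J}2^{j((D+1)/2-s)}+C2^{-Js}.$$
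The right side is $O(n^{-1/2})$ for $s>(D+1)/2$, $O(n^{-1/2}\log n)$ at equality, and $O(n^{-s/(D+1)})$ otherwise. Since $\mathbb E(u-\tau_u)\le1/\lambda$, Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.5(4).** We use only the first three input coordinates. Let $\omega$ be a square wave with values $\pm1$ and half-period $\frac12n^{-3/2}$. We construct the input in stages, starting from any unit vector $x(0)$.

Suppose $x$ has been fixed on $[0,t_i]$ and has stamps $t_0,\dots,t_i$ there. Put $y_i=\sum_{j<i}\Delta_jx(t_j)$. Choose a unit vector $v\in\mathbb R^3$ orthogonal to both $y_i$ and $x(t_i)$, and continue the input as $\omega(t)v$ on $(t_i,1]$. Let $t_{i+1}$ be the next grid point for this input, and fix $x$ up to that time. By causality, later changes do not affect the stamps already obtained. The construction reaches $t_N=1$ after $N\le n$ stages.

At every stamp, $x(t_i)$ is a unit vector orthogonal to $y_i$. Hence $|y_N|_2^2=\sum_i\Delta_i^2\ge1/n$. The integral of $x$ over each step has norm at most $\frac12n^{-3/2}$, so $|\int_0^1x|_2\le\frac12n^{-1/2}$.

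Take $f=c_1\chi(x)(x_1,x_2,x_3)$ with the Euclidean norm, where $\chi$ is the cutoff from the proof of Corollary 4.4 and $c_1$ is small. Then $e(1)\ge c_1|y_N-\int_0^1x|_2\ge\frac12c_1n^{-1/2}$. ∎

### A.4 Proofs in Section 4.4

**Proof of Theorem 4.7, upper bound.** The functions $\tanh$ and $\tanh'$ are holomorphic and bounded on the strip $|\mathrm{Im}\,z|\le R_1$. By Cauchy's estimate, for real $\theta$ and $|y|\le R$,
$$\tanh(\theta+y)=\sum_{k\ge0}a_k(\theta)y^k,\qquad |a_k(\theta)|+|a_k'(\theta)|\le CR_1^{-k}.$$
The terms with $k>K$ sum to at most $Cq^{2K}\le C/n$. For $z=(z^k)_{1\le k\le K}$, define the seminorm
$$H(z)=\sum_{k=1}^Kq^k\sup_{|v|_2\le1}|\langle v^{\otimes k},z^k\rangle|\le C_1|z|_2 ,\qquad C_1=\frac1{1-q}.$$

Fix a model, put $\theta(u)=Wh(u)+b$, and let $U_i$ be the $i$th row of $U$. Expand the $i$th coordinate of the integral in $\Gamma(t)$ with $y=\langle U_i,x\rangle$. The term $k=0$ cancels. For $1\le k\le K$, use $y^k=\langle U_i^{\otimes k},x^{\otimes k}\rangle$ and $(R/R_1)^kq^{-k}=q^k$, and integrate by parts. The coordinate is then bounded in absolute value by
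$$C\Big(H(S(t))+\int_0^t|\theta_i'(u)|\,H(S(u))\,du+\frac1n\Big).$$
Since $\|\theta'(u)\|\le B$, Minkowski's inequality gives
$$\Gamma(t)\le C\Big(H(S(t))+\int_0^tH(S(u))\,du+\frac1n\Big). \tag{A6}$$

We next bound $\int Hp$. The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. On the unit ball, $|v^{\otimes k}-\tilde v^{\otimes k}|_2\le k|v-\tilde v|_2$. We may therefore compare $\langle v^{\otimes k},z^k\rangle$, for $z\sim p$, with $k\sigma\langle v,\zeta\rangle$, where $\zeta$ is standard Gaussian in $\mathbb R^D$. The absolute value costs a factor $2$, since the process is symmetric and vanishes at $v=0$. Thus
$$\int Hp\le\sum_k2kq^k\sigma\sqrt D\le C\sqrt{D\log n}.$$

We have $\nabla V(z)=z/\sigma^2$ and $|v|_2\le1$ on $\mathcal K-\mathcal K$. The Gaussian tail bound gives
$$\eta\le\int_1^\infty2e^{-\sigma^2a^2/2}\,da\le2\sigma^{-2}e^{-\sigma^2/2}\le n^{-2}.$$
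So the distance in (3) is at most $1/n$. In particular, $\mathbb E(u-\tau_u)\le1/\lambda+1/n$.

Since $|S(t)|_2\le1$, identity (2) implies
$$H(S(t))\le\min\{C_1,H(Z_t)/\lambda\}+\big(H(Z_0)+C_1\big)/\lambda .$$
The first term is a bounded function of $Z_t$. Replacing the law of $Z_t$ by $p$ changes its mean by at most $C_1/n$. Hence $\mathbb EH(S(t))\le C\sqrt{D\log n}/n$. The claim follows from (A6) and Lemma A.1. ∎

**Proof of Theorem 4.7, lower bound.** Divide $[0,1)$ into $M=\lceil4n/D\rceil\le5n/D$ equal intervals. On each interval, let $x$ take each of the $D$ coordinate vectors as its value for an equal time.

Some interval $[a,b)$ contains at most $D/4$ stamps in expectation. With probability at least $1/2$ it contains at most $D/2$ stamps, and then at most $D/2+1$ input values are held during it. On this event, the set $I$ of indices whose coordinate vectors are never held during $[a,b)$ has size at least $D/4$.

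Take the single neuron $f=\tanh\big(R|I|^{-1/2}\sum_{i\in I}x_i\big)$. Then $\hat h(b)=\hat h(a)$. By concavity of $\tanh$ on $[0,\infty)$,
$$h(b)-h(a)=\frac{|I|}{MD}\tanh\frac R{\sqrt{|I|}}\ge\frac{\sqrt{|I|}\,\tanh R}{MD}\ge\frac{\sqrt D\,\tanh R}{10n}.$$
Therefore $\mathbb Ee(a)+\mathbb Ee(b)\ge\sqrt D\,\tanh R/(20n)$, which proves the claim. ∎
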